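# Distance-Based Influence Maximization by Shortest-Path Sweeps: Time, Memory, and Parallel Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based influence credits a seed set, at each node of a network, with a utility that decays with the distance from the seeds. For a network given as a set of instances, the α-SKIM algorithm of Cohen, Delling, Pajor and Werneck orders the $n$ nodes so that every prefix of size $s$ attains a $1-(1-1/s)^s-\epsilon$ fraction of the optimum. It chooses seeds one at a time, stores a sample for every node, and has a time bound that is cubic in $1/\epsilon$.

We show that, for every decay function, the whole ordering can be computed from $\tilde O(\epsilon^{-2})$ black-box single-source shortest-path computations, and that this number is optimal up to logarithmic factors. For input size $M$, we obtain a parallel algorithm with $\tilde O(M/\epsilon^2)$ work and $\tilde O(n^{1/2+o(1)}+1/\epsilon)$ depth. On undirected networks with polynomial, exponential or Gaussian decay, we obtain near-linear work and polylogarithmic depth for fixed $\epsilon$. Sequentially, the algorithm runs in time $\tilde O(M+m/\epsilon^2)$, where $m$ is at most the size of the union of the instances, or in time $\tilde O(M/\epsilon^2)$ with only $O(n\log(1/\epsilon))$ words of working memory.

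## 1 Introduction

Many measures of the influence of a set of nodes add up what each node gains from its best connection to the set. In the reachability model of Kempe et al. [3], a node gains one unit if some seed reaches it. In distance-based models [1, 4], edges have lengths, and a node at distance $d$ from the seeds gains $\alpha(d)$ for a non-increasing function $\alpha$. Uncertainty is represented by averaging over $\ell$ *instances*. These are weighted graphs on a common node set, obtained from traces or simulations.

*Influence maximization* asks for $s$ seeds of maximum influence. Beating the ratio $1-1/e$ by a constant is NP-hard [5]. The greedy algorithm attains $1-(1-1/s)^s$ for all $s$ with a single ordering of the nodes [6], so the main question is how cheaply such an ordering can be found.

Cohen, Delling, Pajor and Werneck [1] extended their SKIM algorithm [2] to arbitrary decay functions. Their main theorem gives the ratio $1-(1-1/s)^s-\epsilon$ for every prefix, in expected time

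$$O\Big(\frac{\log^3 n}{\epsilon}\sum_i|E^{(i)}|+\frac{\log^3 n}{\epsilon^3}\,n+\frac{\log n}{\epsilon^2}\Big|\bigcup_iE^{(i)}\Big|\Big),\tag{1}$$

where $E^{(i)}$ is the edge set of instance $i$. The algorithm, α-SKIM, makes up to $n$ dependent selections. It stores $n\ell$ distances, a sample of about $\epsilon^{-2}\log n$ entries per node, and the states of many paused Dijkstra searches. Cohen [7] extended the design to other utilities.

Spaeh, Haris, Ene and Nguyen [8] recently pointed out that reusing sketches across selections creates dependencies that the analysis of SKIM does not cover. They rebuild the sketches in each of $\tilde O(\epsilon^{-2})$ adaptive rounds. For reachability and hop thresholds, this takes time $\tilde O(M/\epsilon^4)$ and memory $\tilde O(n\ell/\epsilon^2)$ on inputs of size $M$. Seddighin [9] and Zhang [10] obtained near-linear time for a given budget in the Independent Cascade model, where the input is a distribution. Zhang's bound is cubic in $1/\epsilon$.

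Parallel greedy algorithms are well understood for explicitly listed set systems [11, 12, 13], but listing the utilities of a sparse network can take quadratic space. There are also fast parallel implementations of influence maximization [14]. We know of no earlier bound for distance-based influence that combines near-linear work with sublinear depth.

**Contributions.** We reduce the computation of a full approximate greedy sequence to ordinary shortest paths. Section 2 sets up the model and defines a *sweep*, which is one single-source computation on the input. Section 3 uses sweeps to estimate changes in marginal influence.

Section 4 presents our main result, the algorithm α-SWEEP. It has the guarantee of α-SKIM, for directed instances and arbitrary decay, and uses $\tilde O(\epsilon^{-2})$ sweeps. Every estimate uses fresh randomness, so the dependence issue raised in [8] does not arise. We give three implementations.

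- The first takes time $\tilde O(M+m/\epsilon^2)$, where $m\le n+|\bigcup_iE^{(i)}|$. This removes a factor $1/\epsilon$ from each of the first two terms of (1), at the price of more logarithmic factors.
- The second takes time $\tilde O(M/\epsilon^2)$ and needs $O(n\log(1/\epsilon))$ words of working memory, whatever the number of instances.
- The third has work $\tilde O(M/\epsilon^2)$ and depth $\tilde O(n^{1/2+o(1)}+1/\epsilon)$.

Section 5 shows that approximate distances suffice, which gives polylogarithmic depth on undirected networks. Section 6 proves that the first seed alone requires $\Omega(\epsilon^{-2}\log n)$ sweeps. It also shows that a smaller depth on directed networks would give an equally small depth for testing the distance between two nodes.

We build on several known ideas. Sampling from a residual problem comes from [1, 2], and decreasing thresholds from [11, 18]. Our estimator is a one-bit form of Cohen's size estimator [15], whose implementation by single-source computations is known (see [24]). Adding nearly independent batches goes back to [11, 12], and increasing sampling rates appear in [13]. We analyze a batch with the contention-resolution argument of [17]. Estimating differences on a dyadic hierarchy follows the streaming technique of Woodruff and Zhou [16].

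## 2 Distance-Based Model

The input consists of directed graphs $G^{(i)}=(V,E^{(i)})$, $i\in[\ell]$, with positive edge lengths and $|V|=n\ge2$. The decay function $\alpha$ is non-increasing, with $\alpha(0)=1$ and $\alpha(\infty)=0$. For a node $u$, a set $S$ and a node-instance pair $j=(v,i)$, let

$$a_{uj}=\alpha(d^{(i)}_{uv}),\qquad a_{Sj}=\max_{u\in S}a_{uj},\qquad \mathsf{Inf}(S)=\frac1\ell\sum_j a_{Sj}.$$

We write $a_S$ for the vector $(a_{Sj})_j$, with $a_\emptyset=0$. Operations on vectors are coordinatewise. The maximum influence of $s$ seeds is $\mathrm{OPT}_s$. Each seed covers itself, so $\mathrm{OPT}_s\ge s$.

Fix $0<\epsilon\le1/2$ and put

$$M=n\ell+\sum_i|E^{(i)}|,\qquad m=n+\sum_v\max_i\operatorname{indeg}^{(i)}(v),\qquad L=\log_2(n/\epsilon).$$

The notation $\tilde O$ hides powers of $\log(M/\epsilon)$. *With high probability* means with failure probability at most $(\epsilon/n)^c$, for any chosen constant $c$. Arithmetic, evaluating $\alpha$, and drawing a uniform or exponential variable have unit cost.

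We take the lengths to be integers, with all finite distances bounded by a known $D=n^{O(1)}$. For $0<y\le1$, binary search finds the largest integer $T(y)\in[0,D]$ with $\alpha(T(y))\ge y$. Then

$$a_{uj}\ge y\iff d^{(i)}_{uv}\le T(y).\tag{2}$$

Only the parallel bounds need integrality. The other results hold for real lengths whenever a radius satisfying (2) can be computed, as it can for the standard kernels.

### 2.1 Approximate Greedy Sequences

A *residual problem* is a vector $z\ge0$ of utilities already obtained. The *gain* of $u$ is

$$g_z(u)=\frac1\ell\sum_j(a_{uj}-z_j)_+ .$$

For $z=a_S$ this is $\mathsf{Inf}(S\cup\{u\})-\mathsf{Inf}(S)$. The *loss* of $u$ between $z$ and $z'\ge z$ is

$$\Delta_u(z,z')=g_z(u)-g_{z'}(u)=\frac1\ell\sum_j\big(\min\{a_{uj},z'_j\}-z_j\big)_+ .\tag{3}$$

In particular, $\Delta_u(z,\infty)=g_z(u)$.

Consider an ordering of $V$ with prefixes $S_t$. We call it *$\epsilon$-greedy* if, at every position, either the chosen node has at least $1-\epsilon$ times the maximum gain, or the maximum gain is at most $\epsilon/n$. The following standard lemma, with $z^t=a_{S_t}$, gives the guarantee for such an ordering. Section 5 uses its general form.

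**Lemma 2.1.** *Let $0=z^0\le z^1\le\dots\le z^n$, $\Phi_t=\frac1\ell\sum_jz^t_j$ and $\Gamma_t=\max_ug_{z^{t-1}}(u)$. Suppose that for each $t$, either $\Phi_t-\Phi_{t-1}\ge(1-\epsilon)\Gamma_t$ or $\Gamma_t\le\epsilon/n$. Then for all $s$,*

$$\Phi_s\ge(1-\epsilon)\big(1-(1-1/s)^s\big)\mathrm{OPT}_s .$$

*Proof.* For any set $O$ we have $a_{Oj}\le z_j+\sum_{u\in O}(a_{uj}-z_j)_+$. Hence $\mathrm{OPT}_s\le\Phi_{t-1}+s\Gamma_t$. If $\Gamma_t\le\epsilon/n$ for some $t\le s$, then $\Phi_s\ge(1-\epsilon)\mathrm{OPT}_s$. Otherwise, for all $t\le s$,

$$\mathrm{OPT}_s-\Phi_t\le\Big(1-\frac{1-\epsilon}s\Big)(\mathrm{OPT}_s-\Phi_{t-1}).$$

Iterate, and use that $x\mapsto1-(1-x/s)^s$ is concave on $[0,1]$ and vanishes at $0$. ∎

### 2.2 Sweeps

A *sweep* takes an offset $b_{(v,i)}\in[0,\infty]$ for each pair. A forward sweep returns $\min_v(b_{(v,i)}+d^{(i)}_{vu})$ for all $(u,i)$, and a backward sweep returns $\min_v(b_{(v,i)}+d^{(i)}_{uv})$. Either one is a single-source shortest-path computation from an added source, and the instances can be processed separately.

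We access the edges through two operations, each costing one sweep.

- **Forward**$(Q)$ returns $a_Q$. Use a forward sweep with offset $0$ on $Q$ and $\infty$ elsewhere.
- **Reverse**$(y)$, for $y_j\in(0,\infty]$, reports the nodes $u$ that have $a_{uj}\ge y_j$ for some $j$. Use a backward sweep with offset $D-T(y_j)$ where $y_j\le1$, and $\infty$ elsewhere. By (2), the nodes to report are those with value at most $D$ in some instance.

We also need $a^{(2)}_Q$, whose $j$th entry is the second largest of $(a_{uj})_{u\in Q}$, or $0$ if $|Q|<2$. Split $Q$ into $Q_{h,0}$ and $Q_{h,1}$ by bit $h$ of the node identifier. Some bit separates the two best nodes, so

$$a^{(2)}_Q=\max_h\min\{a_{Q_{h,0}},a_{Q_{h,1}}\}.\tag{4}$$

This costs $O(\log n)$ sweeps.

## 3 Estimating Marginal Influence

A *probe* of $(z,z')$ with parameter $W$ sets $y_j=z_j+\ell WX_j$, for independent standard exponential variables $X_j$. It replaces $y_j$ by $\infty$ if $y_j>z'_j$, and calls Reverse$(y)$. By (3), node $u$ goes unreported with probability

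$$\prod_j\exp\Big(-\frac{(\min\{a_{uj},z'_j\}-z_j)_+}{\ell W}\Big)=e^{-\Delta_u(z,z')/W}.$$

For $\xi\le W$, the procedure **Estimate**$(z,z',W,\xi)$ makes $\Theta((W/\xi)^2L)$ independent probes. Let $\hat q_u$ be the fraction that do not report $u$. The procedure returns $\hat\Delta_u=-W\ln\max\{\hat q_u,1/e\}$.

**Lemma 3.1.** *With high probability, $|\hat\Delta_u-\min\{\Delta_u(z,z'),W\}|\le\xi$ for all $u$.*

*Proof.* The map $q\mapsto-W\ln\max\{q,1/e\}$ is $eW$-Lipschitz and sends $\mathsf E\hat q_u$ to $\min\{\Delta_u,W\}$. By Hoeffding's inequality and a union bound, $|\hat q_u-\mathsf E\hat q_u|\le\xi/(eW)$ for all $u$ with high probability. ∎

The cost depends only on $W/\xi$. Small losses can therefore be measured cheaply even when gains are large.

The procedure **Test**$(z,z',\sigma)$ calls Estimate$(z,z',2\sigma,\sigma/3)$ and returns the nodes with $\hat\Delta_u\ge3\sigma/2$, which we call *flagged*. With high probability,

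$$u\text{ flagged}\Rightarrow\Delta_u(z,z')>\sigma,\qquad u\text{ not flagged}\Rightarrow\Delta_u(z,z')<2\sigma.\tag{5}$$

## 4 Influence Maximization

The algorithm α-SWEEP works in *phases*. A phase starts with a bound $H$ on all gains and ends with the bound $3H/4$. In between, it lowers a threshold in $2^K=\Theta(1/\epsilon)$ steps of size $\sigma$. At each step, Select adds nodes whose gain is near the threshold. The recursion Descend keeps the gain estimates accurate from one step to the next. The vector $z$ is global and equals $a_S$ for the current seed set $S$.

```
α-SWEEP
  K ← ⌈log₂(7/ε)⌉;  H ← 2n;  z ← 0
  while H > ε/n:
      σ ← H / 2^(K+1)
      ĝ ← Estimate(z, ∞, H, σ/9)
      Descend(K, H/2, (ĝ − H/2)₊)
      H ← 3H/4
  append the remaining nodes in any order

Descend(k, β, x̂)
  if k = 0:  Select({u : x̂_u > σ/2});  return
  z° ← z
  Descend(k−1, β + 2^(k−1)·σ, (x̂ − 2^(k−1)·σ)₊)
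  Δ̂ ← Estimate(z°, z, 2^(k+1)·σ, ξ_k),  where ξ_k = σ / (9(K−k+1)²)
  Descend(k−1, β, (x̂ − Δ̂)₊)

Select(U)
  z° ← z
  for p = 2^(−⌈log₂ n⌉−1), ..., 1/4, 1/2, 1:            (a stage)
      repeat R = Θ(L) times:                            (a round)
        1. Q ← each node of U independently with probability p
        2. A ← Q \ Test(z, max{z, a⁽²⁾_Q}, σ)
        3. append A in any order;  z ← max{z, a_A}
        4. U ← U \ (A ∪ Test(z°, z, σ))
```

Section 4.1 analyzes Select, Section 4.2 analyzes Descend, and Section 4.3 combines them.

### 4.1 Selecting Many Seeds at Once

**Lemma 4.1.** *With high probability, a call of Select has these properties.*

*(a) Each appended node $u$ has gain greater than $g_{z^\circ}(u)-4\sigma$ at its position in the sequence.*

*(b) Every other node $u$ of the initial set $U$ ends with gain less than $g_{z^\circ}(u)-\sigma$.*

*Proof.* We analyze the process in which any test answer that violates (5) is corrected. It agrees with the real process with high probability.

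For the current $z$, define the *overlap* of $u$ with a set $X$ by

$$o_u(X)=\frac1\ell\sum_j\max_{w\in X\setminus\{u\}}\big(\min\{a_{uj},a_{wj}\}-z_j\big)_+ ,$$

where an empty maximum is $0$. This is the loss of $u$ when $X\setminus\{u\}$ joins the seeds. As a sum of maxima of nonnegative numbers, it is monotone and submodular in $X$.

For $u\in Q$ we have $\min\{a_{uj},a^{(2)}_{Qj}\}=\min\{a_{uj},a_{Q\setminus\{u\},j}\}$. So the loss tested in line 2 is exactly $o_u(Q)$.

(a) An appended node lost less than $2\sigma$ before its round, by line 4. It loses at most $o_u(Q)<2\sigma$ to earlier nodes of the same round.

(b) A node that leaves $U$ without being appended has lost more than $\sigma$. It therefore suffices to show that $U$ ends empty. Put

$$f_u(X)=\min\{1,o_u(X)/\sigma\},\qquad c_u(p)=\mathsf E f_u(Q),$$

where $Q$ is a sample of the current $U$ at rate $p$. The function $f_u$ is monotone and submodular, with $f_u(\emptyset)=0$. For fixed $p$, the value $c_u(p)$ never increases, since $U$ shrinks and $z$ grows. We prove the following invariant:

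$$c_u(p)\le1/2\quad\text{for all }u\in U,\text{ throughout the stage with rate }p.\tag{6}$$

In the first stage, $c_u(p)\le np\le1/2$. Now assume (6) for some stage, and consider one of its rounds. By (5), the set $A^*=\{w\in Q:f_w(Q)<1\}$ is contained in $A$. Order the nodes arbitrarily, and write $f_u(w\mid X)=f_u(X\cup\{w\})-f_u(X)$. Telescoping and submodularity give

$$f_u(A^*)\ge\sum_{w\in U}\mathbf 1[w\in Q]\cdot\mathbf 1[f_w(Q)<1]\cdot f_u(w\mid Q_{<w}).$$

The last two factors are non-increasing functions of $Q\setminus\{w\}$. Harris's inequality [23] says that two such functions of independent bits are nonnegatively correlated. The middle factor has mean at least $1/2$, by (6) and Markov's inequality. Hence

$$\mathsf E f_u(A^*)\ge\frac12\sum_{w\in U}p\,\mathsf E f_u(w\mid Q_{<w})=\frac12c_u(p).$$

Call $u$ *heavy* if $u\in U$ and $c_u(p)>1/4$. Let $Y_r=f_u(A^*)$ if $u$ is heavy at the start of round $r$, and $Y_r=1$ otherwise. Given the past, $Y_r\in[0,1]$ has mean at least $1/8$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathsf E\exp(-\sum_{r\le R}Y_r)\le e^{-R/16}$.

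If $u$ is heavy at the end of the stage, it was heavy in every round. It then lost $o_u(A)\ge\sigma Y_r$ in round $r$, and it survived line 4, so $\sum_rY_r<2$. This has probability at most $e^{2-R/16}$. Thus, with high probability, the stage ends with no heavy node.

A sample at rate $2p$ splits by fair coins into two samples at rate $p$. By subadditivity, $c_u(2p)\le2c_u(p)\le1/2$, which is (6) for the next stage. When $p=1$, we have $Q=U$ and $f_u(U)\le1/2$ for all $u\in U$. All remaining nodes are then appended. ∎

### 4.2 Updating the Estimates

Estimating all gains afresh at each threshold would cost about $\epsilon^{-3}$ sweeps per phase. Descend avoids this because, while the threshold drops by $2^k\sigma$, a loss matters only up to $O(2^k\sigma)$. A node that loses more stays below the threshold for the rest of that interval.

Let $e_k=\sigma/9+\sum_{h=k+1}^K\xi_h$. Then $e_k\le(1+\pi^2/6)\sigma/9<\sigma/3$.

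**Lemma 4.2.** *Consider a call Descend$(k,\beta,\hat x)$ with $\beta\ge H/2$, and let $x_u=(g_z(u)-\beta)_+$ on entry. Suppose that for all $u$,*

$$x_u\le(2^k+1)\sigma\qquad\text{and}\qquad|\hat x_u-x_u|\le e_k .$$

*If its calls of Estimate and Select succeed, then all gains are at most $\beta+\sigma$ on return. Each appended node is new and has at least $1-6\cdot2^{-K}$ times the maximum gain at its position.*

*Proof.* We use induction on $k$. For $k=0$, the set passed to Select contains every node with $x_u>\sigma$. It contains only nodes with $g_z(u)>\beta$, and hence no seed. All gains start at most $\beta+2\sigma$, so by Lemma 4.1(b) they end at most $\beta+\sigma$. By Lemma 4.1(a), an appended node has gain greater than $\beta-4\sigma$. Since $\beta\ge2^K\sigma$,

$$\frac{\beta-4\sigma}{\beta+2\sigma}\ge1-6\cdot2^{-K}.$$

Let $k\ge1$. The true values for the first recursive call are $(x_u-2^{k-1}\sigma)_+\le(2^{k-1}+1)\sigma$, and their estimates have error at most $e_k\le e_{k-1}$. By induction, all gains are at most $\beta+(2^{k-1}+1)\sigma$ after that call. This is the first hypothesis of the second call.

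Put $W=2^{k+1}\sigma\ge x_u$ and $\Delta_u=\Delta_u(z^\circ,z)$. The true values for the second call are

$$(g_z(u)-\beta)_+=(x_u-\Delta_u)_+=(x_u-\min\{\Delta_u,W\})_+ .$$

By Lemma 3.1, their estimates have error at most $e_k+\xi_k=e_{k-1}$. The induction hypothesis applies again. ∎

### 4.3 Analysis

**Theorem 4.3.** *For any instances and any decay function, α-SWEEP uses*

$$O(\epsilon^{-2}L^2+\epsilon^{-1}L^4)$$

*sweeps. With high probability it returns an $\epsilon$-greedy ordering, and so for all $s$,*

$$\mathsf{Inf}(S_s)\ge\big(1-(1-1/s)^s-\epsilon\big)\mathrm{OPT}_s .$$

*Proof.* There are $O(L)$ phases and $O(\epsilon^{-1}L^3)$ calls of Estimate and Select. All calls succeed with high probability.

Suppose all gains are at most $H$ when a phase starts, as they are initially. By Lemma 3.1, the top call of Descend satisfies the hypotheses of Lemma 4.2. The phase thus ends with all gains at most $H/2+\sigma\le3H/4$, and each node it appends has at least $1-\epsilon$ times the maximum gain. After the last phase, all gains are at most $\epsilon/n$. The ordering is therefore $\epsilon$-greedy, and Lemma 2.1 applies.

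It remains to count the sweeps of a phase. The first estimate uses $O(4^KL)$. There are $2^{K-k}$ calls of Descend with parameter $k$, and their estimates use

$$\sum_{k=1}^K2^{K-k}\cdot O\big(4^k(K-k+1)^4L\big)=O\Big(4^KL\sum_{h\ge0}2^{-h}(h+1)^4\Big)=O(4^KL)$$

sweeps. Each of the $2^K$ calls of Select has $O(L^2)$ rounds of $O(L)$ sweeps. ∎

The next theorem bounds the total cost. Its proof is in Appendix A.

**Theorem 4.4.** *α-SWEEP can be implemented, with the guarantee of Theorem 4.3, in each of the following ways:*

*(i) in time $\tilde O(M+m/\epsilon^2)$;*

*(ii) in time $\tilde O(M/\epsilon^2)$, with $O(n\log(1/\epsilon))$ words of memory beyond read-only in- and out-adjacency lists;*

*(iii) with work $\tilde O(M/\epsilon^2)$ and depth $\tilde O(n^{1/2+o(1)}+1/\epsilon)$.*

## 5 Undirected Networks

Rozhoň et al. [21, Theorem 1.1] compute $(1+\rho)$-approximate single-source distances in an undirected graph of size $N$ with polynomially bounded integer lengths. Their work is at most $N\operatorname{poly}(\rho^{-1}\log N)$, and their depth is at most $\operatorname{poly}(\rho^{-1}\log N)$.

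These distances cannot simply be substituted into α-SWEEP. A small relative error in the utilities can be far larger than the gains that remain late in the sequence. We control this error by inflating the utilities slightly and reducing the inflation in every phase.

### 5.1 Approximate Sweeps

Call $\alpha$ *$\kappa$-smooth*, for $\kappa\ge1$, if $\alpha((1+\rho)x)\ge e^{-\kappa\rho}\alpha(x)$ for all $x,\rho\ge0$.

**Lemma 5.1.** *Let $\alpha$ be $\kappa$-smooth, $0<\eta<1$ and $\rho=\eta/(2\kappa)$. Using $O(\log n)$ computations of $(1+\rho)$-approximate distances per instance, we can implement:*

- *a Forward operation whose output lies between $e^{-\eta}a_Q$ and $a_Q$;*
- *a Reverse operation that reports all nodes with some $a_{uj}\ge y_j$, and only nodes with some $e^\eta a_{uj}\ge y_j$.*

*Proof.* For Forward, merge $Q$ into one source and apply $\alpha$ to the approximate distances.

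For Reverse, a pair $(v,i)$ with $T(y_j)=0$ reports only $v$. Group the other pairs with $y_j\le1$ by the integer $h$ with $2^h\le T(y_j)<2^{h+1}$. For each group, join a new source to its pairs by edges of length $2^{h+1}-T(y_j)$. Report the nodes at approximate distance at most $(1+\rho)2^{h+1}$.

Every node within distance $T(y_j)$ of a pair $j$ in the group is reported. A reported node $u$ is within $T(y_j)+\rho2^{h+1}\le(1+2\rho)T(y_j)$ of some such pair, so $a_{uj}\ge e^{-2\kappa\rho}y_j$.

In both operations, unreachable nodes are handled by joining the source to every node with a sufficiently long edge. ∎

### 5.2 Inflated Utilities

Let $J=O(L)$ be the number of phases, and put

$$\zeta=\epsilon/J,\qquad \eta=\frac{\zeta}{36K^22^{K+1}} .$$

The *modified algorithm* stores $z$ explicitly and uses the operations of Lemma 5.1. It differs from α-SWEEP in three further ways.

1. Phase $r\in\{1,\dots,J\}$ uses the utilities $\tilde a=e^{(J-r)\zeta}a$ in place of $a$.
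2. Line 3 of Select multiplies the output of Forward by $e^\eta$, so that it lies between $\tilde a_A$ and $e^\eta\tilde a_A$.
3. Every estimate is run with accuracy $\xi/2$ in place of $\xi$.

**Lemma 5.2.** *With high probability, the modified algorithm returns an ordering that satisfies $\mathsf{Inf}(S_s)\ge(1-2\epsilon)(1-(1-1/s)^s)\mathrm{OPT}_s$ for all $s$.*

*Proof.* We show by induction that each phase behaves as in Section 4, with gains, losses and overlaps defined from $\tilde a$. For a vector $z$ that occurs in the phase, let

$$\phi_u(\theta)=\frac1\ell\sum_j(e^\theta\tilde a_{uj}-z_j)_+ .$$

This function is nonnegative, non-decreasing and convex. Moreover $\phi_u(\zeta)\le H$. In the first phase this holds because $e^\epsilon n\le2n$. In later phases it is the conclusion of the preceding phase, whose utilities were $e^\zeta\tilde a$. By convexity,

$$\phi_u(\eta)-\phi_u(-\eta)\le\frac{2\eta H}{\zeta}=\frac{\sigma}{18K^2}=:\nu .\tag{7}$$

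Every accuracy parameter in the pseudocode satisfies $\xi\ge2\nu$.

*Estimates.* The set reported by a probe lies between the exact answers for $\tilde a$ and for $e^\eta\tilde a$. So $\hat\Delta_u$ lies between the two corresponding exact estimates. By (3), the two losses differ by at most $\phi_u(\eta)-\phi_u(0)\le\nu$. Applying Lemma 3.1 to both gives an error of at most $\xi/2+\nu\le\xi$.

*Select.* By (4), the vector used for $\tilde a^{(2)}_Q$ lies between $e^{-\eta}\tilde a^{(2)}_Q$ and $\tilde a^{(2)}_Q$. The loss tested in line 2 is thus at most $o_u(Q)$. Line 3 causes a loss of at least $o_u(A)$. These are the directions needed for Lemma 4.1(b), whose proof is unchanged.

For part (a), the function $x\mapsto(x-z_j)_+-(e^{-\eta}x-z_j)_+$ is non-decreasing. Compare its values at $\min\{\tilde a_{uj},\tilde a^{(2)}_{Qj}\}$ and at $\tilde a_{uj}$, and sum over $j$. This shows that the tested loss is at least

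$$o_u(Q)-\big(\phi_u(0)-\phi_u(-\eta)\big)\ge o_u(Q)-\nu .$$

So Lemma 4.1(a) holds with $5\sigma$ in place of $4\sigma$. Here the gain of $u\in A$ is measured against $\max\{z,\tilde a_{A'}\}$, where $A'$ is the part of $A$ before $u$.

*Descend.* Seeds keep gain zero, since the inflation only decreases. Lemma 4.2 therefore holds with the ratio $1-7\cdot2^{-K}\ge1-\epsilon$. The phase ends with all gains at most $3H/4$, which completes the induction.

Finally, let $z^{t-1}$ be the vector against which the gain of the $t$th selected node was measured. From the last selection onward, let $z^t$ be the final vector. Inflated gains dominate the original ones, so this sequence satisfies the hypothesis of Lemma 2.1. Since $(J-1)\zeta+\eta\le\epsilon$, we have $z^s\le e^\epsilon a_{S_s}$. Hence $\mathsf{Inf}(S_s)\ge e^{-\epsilon}\Phi_s$, and the claim follows. ∎

### 5.3 Analysis

Let $\mathrm{OPT}^\epsilon_s$ be the optimum after all lengths are multiplied by $1+\epsilon$. This benchmark also appears in the appendix of [1].

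**Theorem 5.3.** *On undirected instances with any decay function, there is an algorithm with work $M\operatorname{poly}(\epsilon^{-1}\log M)$ and depth $\operatorname{poly}(\epsilon^{-1}\log M)$ whose ordering satisfies, with high probability and for all $s$,*

$$\mathsf{Inf}(S_s)\ge\big(1-(1-1/s)^s-\epsilon\big)\mathrm{OPT}^\epsilon_s .$$

*If $\alpha(x)=(1+\lambda x)^{-c}$ or $\alpha(x)=e^{-\lambda x^c}$, for a constant $c>0$ and any $\lambda>0$, the same holds with $\mathrm{OPT}_s$ in place of $\mathrm{OPT}^\epsilon_s$.*

*Proof.* Choose $\kappa=O(L/\epsilon)$ with $(1+\epsilon)^{-\kappa}=\epsilon/n$. Let $t_h=(1+\epsilon)^h$. Define $\alpha'(0)=1$ and, for $x>0$,

$$\alpha'(x)=\max_{0\le h\le\lceil\log_{1+\epsilon}D\rceil}\ \alpha(t_{h+1})\min\{1,(t_h/x)^\kappa\}.$$

This is a $\kappa$-smooth decay function, and it can be evaluated in time $O(\epsilon^{-1}\log n)$. At every distance $x$ in the input,

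$$\alpha((1+\epsilon)^2x)\le\alpha'(x)\le\alpha(x)+\epsilon/n .$$

This is clear for $x\in\{0,\infty\}$. For $1\le x\le D$, the first $h$ with $t_h\ge x$ gives the lower bound. For the upper bound, terms with $t_{h+1}\ge x$ are at most $\alpha(x)$, and the others are at most $(1+\epsilon)^{-\kappa}$.

Run the modified algorithm with $\alpha'$. It makes $\operatorname{poly}(L/\epsilon)$ distance computations per instance, with $1/\rho=\operatorname{poly}(L/\epsilon)$. Its other steps are coordinatewise operations and prefix sums. Replacing $\alpha'$ by $\alpha$ lowers an influence by at most $\epsilon$, and every optimum is at least $1$. Lemma 5.2, with $\epsilon$ scaled by a constant, gives the first claim.

For the listed kernels, some $\epsilon'=\Theta(\epsilon/L)$ satisfies $\alpha((1+\epsilon')x)\ge(1-\epsilon)\alpha(x)$ whenever $\alpha(x)\ge\epsilon/n$. Hence $\mathrm{OPT}^{\epsilon'}_s\ge(1-2\epsilon)\mathrm{OPT}_s$. Apply the first claim with $\epsilon'$ and rescale. ∎

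## 6 Lower Bounds

The number of sweeps in Theorem 4.3 is optimal up to logarithmic factors.

**Theorem 6.1.** *Let $n$ be large and $n^{-1/10}\le\epsilon\le1/8$. Suppose an algorithm accesses the edges only through $q$ sweeps, and with probability at least $2/3$ finds a node of influence at least $(1-\epsilon)\mathrm{OPT}_1$. Then $q=\Omega(\epsilon^{-2}\log n)$, even for reachability in one instance with unit lengths.*

*Proof.* Take $B=\lceil\sqrt n\rceil$ *column* nodes and $n-B$ *row* nodes. Under $P_0$, each edge from a row to a column is present independently with probability $1/2$. Under $P_x$, the probability in row $x$ is raised to $1/2+2\epsilon$. With probability $1-o(1)$, all row degrees are within $\epsilon B/4$ of their means. In that case $x$ is the only valid answer under $P_x$.

We simulate sweeps by revealing entries of the adjacency matrix. A backward sweep is determined by reading each row, in order of increasing offset, up to its first one. A forward sweep does the same with each column. So a backward sweep reveals at most one new one per row, and a forward sweep reveals at most $B$ new ones in total.

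We may assume $q\le n^{1/4}$. Let $F_x$ be the event that the output is $x$ or that a forward sweep reveals a new entry of row $x$. Under $P_0$, each new entry is a one with probability $1/2$, so forward sweeps reveal at most $2qB$ entries in expectation. Some row $x$ therefore has

$$P_0(F_x)\le\frac{1+2qB}{n-B}\le n^{-1/5},\qquad\text{while}\qquad P_x(F_x)\ge\frac12 .$$

Stop the simulation just before a forward sweep first reveals a new entry of row $x$. The stopped transcript, including the algorithm's coins, determines $F_x$. It contains at most $q$ ones from row $x$, and hence at most $2q$ entries of that row in expectation under $P_x$. Each such entry contributes at most $16\epsilon^2$ to the Kullback–Leibler divergence of $P_x$ from $P_0$, and other entries contribute nothing. The chain rule and data processing give

$$32\epsilon^2q\ \ge\ P_x(F_x)\ln\frac1{P_0(F_x)}-\ln2\ \ge\ \frac{\ln n}{10}-\ln2 .$$

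This proves the bound. ∎

The depth in Theorem 4.4(iii) is tied to that of a distance test.

**Lemma 6.2.** *Deciding whether $d_{vw}\le T$ in a directed graph reduces to finding the first seed, with $\epsilon=1/10$, in a graph with $O(n)$ more nodes and edges.*

*Proof.* Attach $3n$ new leaves to $w$. Add a node $x$ with edges to $v$ and to $3n$ new leaves, and a node $x'$ with edges to $5n$ new leaves. Give the new edges unit length, and use threshold decay at $T+2$.

If $d_{vw}\le T$, then $x$ has influence at least $6n+2$ and all other nodes have at most $5n+1$. Otherwise $x'$ has influence $5n+1$ and all other nodes have at most $4n+1$. The first seed must be $x$ in the former case and $x'$ in the latter. ∎

## 7 Conclusion

A full approximate greedy sequence for distance-based influence costs, up to logarithmic factors, as many sweeps as its first seed. The reduction improves the dependence on $\epsilon$ in the running time, removes the need to store sketches, and gives parallel algorithms with near-linear work.

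Our results concern explicitly given instances, as does the main theorem of [1]. We do not obtain parallel bounds for probabilistic models given directly as distributions. We have not optimized the logarithmic factors or evaluated the algorithm experimentally.

## Appendix A: Cost of α-SWEEP

This appendix proves Theorem 4.4.

### A.1 Drawing the Probes in Advance

Say that $u$ *covers* the point $(j,y)$ if $a_{uj}\ge y$. Let $\bar z$ be the residual vector at the start of a phase. The number of probes in the phase and their parameters $W$ are fixed in advance. For each probe, draw an independent Poisson process of rate $1/(\ell W)$ on the segments $\{j\}\times(\bar z_j,1]$.

When that probe is later applied to $(z,z')$, report the nodes that cover one of its points with $z_j<y\le z'_j$. Each process is used only once, so it is independent of $(z,z')$. Its first point above $z_j$ has the law of $y_j$ in Section 3, except for values above $1$, which no node covers. The algorithm therefore has the same distribution as before.

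Suppose we know, for every point, the list of nodes that cover it. Then $y\le a_{Sj}$ exactly when the list meets $S$, and $y\le a^{(2)}_{Qj}$ exactly when it contains two nodes of $Q$. So all probes of the phase can be answered from the lists. One forward sweep at the end supplies the next $\bar z$.

Let $P$ be the sum of $H/W$ over the probes of the phase. It has three parts.

- The first estimate contributes $\Theta(4^KL)$.
- For each $k$, the estimates of Descend contribute $2^{K-k}\cdot O(4^kK^4L)\cdot2^{K-k}=O(4^KK^4L)$.
- Select makes $O(2^KL^3)$ probes, each with $H/W=2^K$.

Thus $P=\tilde O(\epsilon^{-2})$. The number of points that $u$ covers is Poisson with mean $\sum g_{\bar z}(u)/W\le P$, so it is at most $2P$ with high probability. Every point on the segment of $(v,i)$ is covered by $v$. Hence both the number of points and the total length of the lists are at most $2nP$.

To generate the points, concatenate the segments using prefix sums, draw exponential gaps, and locate each point by binary search. This takes $\tilde O(n\ell+nP)$ work and polylogarithmic depth.

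Given the lists, the rest of the phase takes $\tilde O(nP)$ work. It consists of $\tilde O(1/\epsilon)$ successive estimates and set operations, each of polylogarithmic depth. We abort if a high-probability bound is exceeded, so the costs below hold in the worst case.

### A.2 Sequential Time

To find the list of $((v,i),y)$, run Dijkstra's algorithm backward from $v$ in instance $i$, up to distance $T(y)$. By (2), it scans exactly the nodes on the list. Each node is scanned at most $2P$ times per phase, so the searches cost $\tilde O(mP)$. Adding one forward sweep and summing over the $O(L)$ phases proves (i).

### A.3 Working Memory

For (ii) we draw nothing in advance. Store the sequence of seeds, and represent each vector $z$ or $z^\circ$ by the length of a prefix. A probe handles one instance at a time. It recomputes that instance's entries of $z$ and $z'$ with $O(\log n)$ runs of Dijkstra's algorithm, draws the thresholds, runs the backward search, and updates one bit per node.

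A probe thus takes $\tilde O(M)$ time and $O(n)$ words. The counters and the sets $U,Q,A$ take $O(n)$ words. Each of the $K+1$ levels of Descend stores $O(n)$ words. This proves (ii).

### A.4 Parallel Depth

We recover the lists by standard bit testing. Number the points of the phase and assign them at random to $4P$ classes. For each class, bit position and bit value, call Reverse on the points of the class whose number has that bit value. In this call, $y_j$ is the lowest such point on segment $j$, or $\infty$ if there is none.

A node covers exactly one point of a class if and only if, at every bit position, exactly one of the two calls reports it. The answers then spell out the number of that point.

A point covered by $u$ shares its class with no other such point with probability at least $1/2$. So $O(L)$ independent repetitions recover all lists with high probability. These $\tilde O(P)$ sweeps do not depend on each other's answers. The whole algorithm therefore uses $\tilde O(\epsilon^{-2})$ sweeps in $O(L)$ parallel batches.

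By [19, 20], exact single-source distances in an $n$-node directed graph with polynomially bounded nonnegative integer lengths can be computed, with high probability, in near-linear work and $n^{1/2+o(1)}$ depth. Apply this to each instance separately. Taking the median of $O(\log(M/\epsilon))$ independent runs makes all sweeps correct with high probability. Together with Section A.1, this proves (iii). ∎

Any other shortest-path algorithm can be substituted in the last step, including the lower-depth algorithm of [22] for non-sparse graphs.
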